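# Sharp Limits for Joint Embedding Alignment and Synonym Recovery in a Bayesian Spherical Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonizing health records across institutions requires sorting $n$ codes into order $n$ small synonym groups, using noisy embeddings and a sparse knowledge graph. The SMILE model of Zhang et al. (2026) describes this task, but its theory is local and has no converse. We determine the information-theoretic limit of a Bayesian version of the model. It has uniformly random concept directions, bounded groups of known composition, Gaussian embedding noise with bounded signal strength per coordinate, known positive semidefinite logistic links, a moderately growing latent dimension $r$, and $O(nr^2)$ randomly placed labels. One variational problem gives the mutual information and governs a joint estimator that needs neither anchors nor the loading matrices. For isotropic sources and links, and all but finitely many values of $\lim(\log n)/r$, each group has an explicit, possibly trivial, *core*. Almost all cores can be recovered, and no method finds order $n$ of the remaining synonym pairs. When $r/\log n$ is large, groups of size $m$ can be recovered from nearly $m$ times fewer similarity labels than are needed for nontrivial estimation of the geometry of codes without synonyms. In the isotropic model with known loadings and $r\asymp\log n$, a polynomial-time alternating algorithm attains the limit whenever an explicit two-dimensional map has a unique fixed point.

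## 1 Introduction

### 1.1 Background

Health systems record the same clinical concept under different codes. To pool their data, one must place the codes in a common space and decide which are synonyms. Zhang et al. (2026) proposed SMILE for this purpose. It combines a factor model for source-specific embeddings, a von Mises–Fisher (vMF) mixture for synonym groups, and logistic models for labeled pairs of codes.

Two ideas motivate their work. First, the groups are numerous and small, which puts the problem outside standard network theory. Second, geometry and synonymy should be estimated together, because each helps to determine the other.

Their guarantees assume that the estimator is already near the truth, and they derive clustering consistency from vanishing embedding error. This leaves the main questions open. Which synonyms can be recovered at all? How much is a labeled pair worth, compared with another source? What does joint estimation gain?

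These questions cannot be answered one group at a time. A label is informative about one endpoint only to the extent that the other endpoint has been located. How well that endpoint is located depends on whether its own synonyms have been found.

### 1.2 Related Work

Johndrow et al. (2018) showed that recovering many small clusters can be impossible even with known parameters. Sharp thresholds are available for matching two views (Dai et al., 2020; Kunisky and Niles-Weed, 2022), and Wee et al. (2026) showed that further views lower the threshold. The closest result is that of Wang and Hu (2026). They characterize the recoverable part of a multi-view matching through shared information and the info-clustering of Chan et al. (2016). With no labels, known loadings and one code per concept in each source, our recovery criterion becomes a Gaussian instance of theirs. Our algorithm also uses a test against all partitions of a candidate group, as their decoder does. In these models the data of different groups are independent given the matching, and a knowledge graph destroys this independence. For two-view matching under an unknown transformation, see Niu et al. (2026) and arXiv:2612.35029.

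Mutual information formulas for low-rank matrix estimation are known at fixed rank (Lelarge and Miolane, 2019; Chen et al., 2022), and at growing rank for independent rows (Reeves, 2020; Barbier et al., 2024). Here the rank grows and the rows are tied by a hidden partition, whose entropy can be of the same order as the mutual information. We use Guerra's interpolation as in Krzakala et al. (2016), in the Poisson form of Franz and Leone (2003). We also use the fixed-overlap argument of El Alaoui and Krzakala (2018). Our new ingredient is a counting bound for partitions that holds for an arbitrary misspecified likelihood.

The block-model results of Rohe et al. (2011) and Choi et al. (2012) require growing communities. Recovery below the Kesten–Stigum threshold is known for communities of linear size (Banks et al., 2016). Our embedding updates are linear message passing of the kind studied by Lesieur et al. (2017) and Deshpande et al. (2018).

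### 1.3 Contributions

For the model of Section 2.1 under Assumption 1, Theorem 1 gives a variational principle in which geometry and partition are optimized together. It allows anisotropic loadings and any overlap between sources, including none.

For isotropic models at noncritical parameters, Theorem 2 identifies the recoverable synonym pairs and the optimal Gram matrix error. With known loadings and $r\asymp\log n$, Theorem 3 determines the output of a polynomial-time alternating algorithm. Corollary 2 gives a closed-form sharp threshold for the block model with communities of constant size that arises from similarity labels alone. Recovery is always up to $o(n)$ errors. Proofs are in the Supplement.

## 2 Methodology

### 2.1 Generative Model

There are $n$ features and $L$ sources. Feature $i$ appears in a known set $\mathcal D_i\subseteq[L]$ of sources. The *type* of a set of features is the multiset of their $\mathcal D_i$.

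The synonym partition $Z$ is uniform among partitions of $[n]$ with a prescribed number of blocks of each type. Its $K$ blocks, called concepts, have size at most $\bar m$. Each concept $C$ has an independent uniform direction $\mu_C\in\mathbb S^{r-1}$. Its members have conditionally independent embeddings $V_i\sim\mathrm{vMF}(\mu_C,\kappa)$. For $i\in C$, put

$$y_i^S=\sqrt r\,\mu_C,\qquad y_i^R=\sqrt r\,V_i,\qquad \rho=(\mathbb E\,\mu_C^\top V_i)^2 .$$

For $l\in\mathcal D_i$ we observe

$$U_i^{(l)}=W_l\,y_i^R+E_i^{(l)},\qquad E_i^{(l)}\sim N(0,I_{r_l})\ \text{independently}.$$

Labels are of two kinds $a\in\{S,R\}$, similarity and relatedness. For each kind, a Poisson$(n_a)$ number of pairs $(i,j)$ is drawn uniformly from $[n]^2$. Each pair receives a conditionally independent label $\delta\in\{0,1\}$ with

$$\mathbb P(\delta=1)=\sigma\big(b_a+(y_i^a)^\top R_a\,y_j^a/r\big),\qquad \sigma(u)=\frac1{1+e^{-u}} .$$

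In SMILE, $R_S$ is a multiple of the identity. We measure the amount of supervision by

$$\gamma_a=\frac{2n_a\,\sigma'(b_a)}{nr^2}.$$

Write $y^a$ for the $n\times r$ matrix with rows $y_i^a$, and let $x^a=y^aR_a^{1/2}$. The latent state is $X=(Z,y^S,y^R)$, its prior is $\pi$, and the data are $Y$. The loadings $W=(W_l)$ are deterministic. The type counts, $\kappa$ and the link parameters are known. No memberships are disclosed.

### 2.2 Joint Estimation

Primes mark candidate values. Let $\ell_{W'}(X')$ be the log-likelihood ratio of the data against the null model, in which embeddings are pure noise and labels have success probability $\sigma(b_a)$. For a set $\mathcal A$ of candidates, put

$$F_{W'}(\mathcal A)=\log\int_{\mathcal A}e^{\ell_{W'}(X')}\,\pi(dX').$$

Let $\mathcal G$ be the set of states with $\|(y^a)^\top y^a/n-I\|_F\le1$ for both $a$ and

$$N(X):=n^{-2}\sum_a\sum_{i,j}|x_i^a\cdot x_j^a|^3\le r^{7/4}.$$

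The *joint estimator* chooses $\widehat W$ to maximize $F_{W'}(\mathcal G)$ subject to $\|W'_l\|\le C_0$, with $C_0$ as in Assumption 1. It then draws $\widehat X$, with partition $\widehat Z$, from the probability measure proportional to $1_{\mathcal G}\,e^{\ell_{\widehat W}}\pi$. We do not claim that it can be computed efficiently.

### 2.3 Cores

Call the model *isotropic* if $W_l^\top W_l=s^{(l)}I$ and $R_a=\beta_aI$, with fixed $s^{(l)}\ge0$ and $\beta_a>0$. In this case put

$$s_i=\sum_{l\in\mathcal D_i}s^{(l)},\qquad \lambda_a=\lim\gamma_a\beta_a^2,\qquad \theta=\lim\frac{\log n}{r},$$

and let $\rho$ also denote its limit. Let $q=(q_S,q_R)\ge0$. Coordinates of $q$ with $\lambda_a=0$ are omitted throughout.

The *scalar experiment at $q$* concerns one concept. Its members share a scalar $y_i^S=y^S\sim N(0,1)$ and have $y_i^R=\sqrt\rho\,y^S+\sqrt{1-\rho}\,g_i$, with independent standard normal $g_i$. We observe $\xi_i=(\xi_i^0,\xi_i^S,\xi_i^R)$. Each component has the form $hy+\sqrt h\,g$ with fresh standard normal $g$, where $(h,y)$ is respectively

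$$(s_i,\ y_i^R),\qquad(\lambda_Sq_S,\ y^S),\qquad(\lambda_Rq_R,\ y_i^R).$$

Components with $h=0$ are deleted. For a set $B$ of members, the mutual information between $\xi_B$ and the latent variables is

$$\iota_q(B)=\frac12\sum_{i\in B}\log\big(1+(1-\rho)h_i\big)+\frac12\log\Big(1+\sum_{i\in B}\alpha_i\Big),$$

where

$$h_i=s_i+\lambda_Rq_R,\qquad \alpha_i=\lambda_Sq_S+\frac{\rho h_i}{1+(1-\rho)h_i}.$$

**Definition 1 (Core).** List the members of a concept by decreasing $s_i$. Let $k\ge1$ be the smallest maximizer of

$$\frac12\sum_{i\le k}\log(1+\alpha_i)-\frac12\log\Big(1+\sum_{i\le k}\alpha_i\Big)-(k-1)\theta .$$

The first $k$ members form the *core at $q$*. The partition $Z_q$ consists of the cores, with all other features as singletons.

Let $B(i)$ be the block of $i$ in $Z_q$. Define

$$\psi(q)=\sum_a\frac{\lambda_a}4(1-q_a)^2+\lim_n\frac1n\sum_{B\in Z_q}\big\{\iota_q(B)+\theta(|B|-1)\big\},$$

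$$T_a(q)=\lim_n\frac1n\sum_i\operatorname{Var}\mathbb E\big[y_i^a\mid\xi_{B(i)}\big].$$

Both are finite sums over types.

### 2.4 Algorithm

Set $q^0=0$ and $q^{t+1}=T(q^t)$. Let $f_B^t$ be the density of $r$ independent copies of $\xi_B$ in the scalar experiment at $q^t$. It depends on $B$ only through the known $s_i$, so it is defined for any set of features. Give a label $e$ of kind $a$ the weight $\omega_e=\beta_a(\delta_e-\sigma(b_a))/r$.

**Algorithm 1 (Isotropic model, known loadings).** Put $\xi_i^0=\sum_{l\in\mathcal D_i}W_l^\top U_i^{(l)}$. For each label $e$ and endpoint $j$, initialize a message $\hat y_{j,e}=0\in\mathbb R^r$. For $t=0,\dots,t_0$, perform three steps.

1. **Fields.** Set $\xi_i^a=\sum_e\omega_e\hat y_{j,e}$, summing over labels $e$ of kind $a$ that join $i$ to another feature $j$.
2. **Concept update.** Accept a set $J$ with $2\le|J|\le\bar m$ if every partition $P$ of $J$ into at least two parts satisfies
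$$\log\frac{f_J^t(\xi_J)}{\prod_{B\in P}f_B^t(\xi_B)}\ge(|P|-1)\log n+\eta r.\tag{1}$$
Select disjoint accepted sets greedily, largest first. Make the remaining features singletons.
3. **Feature update.** For each label $e$ of kind $a$ at $j$, remove the term of $e$ from $\xi_j^a$. Apply the linear map $\mathbb E[y_j^a\mid\xi_B]$ of the scalar experiment at $q^t$ coordinatewise, where $B$ is the selected block of $j$. Project the result onto the ball of radius $2\sqrt r$ to obtain the new $\hat y_{j,e}$.

Return the last partition.

## 3 Theoretical Properties

Write $P\le Z$ if $P$ refines $Z$, and $Z\wedge Z'$ for the coarsest common refinement. Let $\mathcal L(P)$ be the set of pairs that share a block of $P$. An estimator $\widetilde Z$ *recovers* $P$ if $|\mathcal L(\widetilde Z)\,\triangle\,\mathcal L(P)|=o_{\mathbb P}(n)$.

### 3.1 Assumptions

**Assumption 1 (Scaling).** The quantities $L,\bar m,b_S,b_R$ are fixed. The matrices $R_a$ are positive semidefinite, and $\|W_l\|,\|R_a\|,\gamma_a\le C_0$ for a known constant $C_0$. Moreover $r\to\infty$, $r\le r_l$, and $r^{3/2}(\max_lr_l)\log n=o(n)$.

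The concentration $\kappa$ may depend on $n$ arbitrarily.

**Assumption 2 (Isotropy).** The model is isotropic. The quantities $\rho$, $\gamma_a$ and $(\log n)/r$ have finite limits. For each type $\tau$, the number of concepts of that type divided by $n$ has a limit $p_\tau$.

### 3.2 Theoretical Guarantees

For a pair $Q=(Q_S,Q_R)$ of positive semidefinite $r\times r$ matrices, put

$$H_i=\sum_{l\in\mathcal D_i}W_l^\top W_l+\gamma_RR_R^{1/2}Q_RR_R^{1/2},\qquad A_i=\gamma_SR_S^{1/2}Q_SR_S^{1/2}+\rho H_i\big(I+(1-\rho)H_i\big)^{-1},$$

$$I_B(Q)=\frac12\sum_{i\in B}\log\det\big(I+(1-\rho)H_i\big)+\frac12\log\det\Big(I+\sum_{i\in B}A_i\Big).$$

The central quantity is

$$\Lambda(P,Q)=\frac n4\sum_a\gamma_a\|R_a-Q_a\|_F^2+\sum_{B\in P}I_B(Q)+(n-|P|)\log n.\tag{2}$$

Let $\Lambda(P)=\min_Q\Lambda(P,Q)$ and $\Lambda^*=\min_{P\le Z}\Lambda(P)$. By symmetry, $\Lambda^*$ is deterministic. For a candidate $X'$, define its overlaps with the truth by $M_a=(x'^a)^\top x^a/n$, and put $Q_a(X')=(M_a^\top M_a)^{1/2}$.

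**Theorem 1 (Variational principle).** Under Assumption 1,

$$I(X;Y)=\Lambda^*+o(nr).$$

If $X'$ is the joint estimator, or a posterior draw computed with the true loadings, then

$$\Lambda\big(Z\wedge Z',\,Q(X')\big)=\Lambda^*+o_{\mathbb P}(nr).$$

Thus the synonyms that the estimator gets right and the geometry that it learns solve one optimization problem. Each merge costs $\log n$ and pools the observations of two blocks. The matrices $Q$ couple these decisions across all concepts. Not knowing the loadings costs nothing at this order.

**Corollary 1 (Full recovery).** Suppose Assumption 1 holds.

(a) Suppose that for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, $\Lambda(P)\ge\Lambda^*+cnr$ whenever $P\le Z$ splits at least $\varepsilon n$ concepts. Then $\widehat Z$ recovers $Z$.

(b) If $\log n=O(r)$ and $\Lambda(Z)\ge\Lambda^*+cnr$ for a fixed $c>0$, then no estimator recovers $Z$.

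In the isotropic case the optimization reduces to two scalars.

**Theorem 2 (Recoverable synonyms).** Under Assumptions 1 and 2, $I(X;Y)/(nr)\to\min\psi$. There is a finite set of critical values of $\theta$, depending on the other parameters, outside which $\psi$ has a unique minimizer $q^*$ and the following hold.

(a) The cores at $q^*$ of the blocks of $\widehat Z$, completed by singletons, recover $Z_{q^*}$. This estimator uses the scalars $s^{(l)}$ but not the matrices $W_l$.

(b) Even if $W$ is known, any list of $O(n)$ pairs computed from the data contains, in expectation, only $o(n)$ members of $\mathcal L(Z)\setminus\mathcal L(Z_{q^*})$.

(c) If $\lambda_a>0$ and $W$ is known, the Gram matrix $\Gamma=y^a(y^a)^\top$ satisfies
$$\frac{\mathbb E\|\Gamma-\mathbb E[\Gamma\mid Y]\|_F^2}{\mathbb E\|\Gamma\|_F^2}\longrightarrow1-(q_a^*)^2 .$$

The error in (c) is always positive, so synonym recovery does not require consistent embeddings. A poorly measured code can be impossible to link even when the rest of its concept is recovered. The formula for $\alpha_i$ gives the value of supervision: relatedness labels act as one more source of strength $\lambda_Rq_R^*$, while similarity labels add $\lambda_Sq_S^*$ and bypass the within-concept dispersion.

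**Theorem 3 (Polynomial-time recovery).** Suppose Assumptions 1 and 2 hold, $\theta>0$, and $W$ is known. Then $q^t$ increases to the least fixed point $q^{\rm alg}$ of $T$. There are constants $t_0,\eta,c>0$ such that, with probability tending to one, Algorithm 1 uses $n^{\bar m}(\log n)^{O(1)}$ operations after forming the $\xi_i^0$, and its output agrees with $Z_{q^{\rm alg}}$ on all but $n^{1-c}$ concepts.

For noncritical $\theta$, $q^*$ is also a fixed point of $T$. Hence, if $T$ has only one fixed point, Algorithm 1 attains the limit in Theorem 2(a,b).

For equal groups the transition is all-or-nothing.

**Corollary 2 (Equal groups).** Suppose Assumptions 1 and 2 hold, all concepts have size $m\ge2$, and all $s_i$ equal $s$. For $|B|=k$, put $\psi_k(q)=\sum_a\lambda_a(1-q_a)^2/4+\iota_q(B)/k$. Define

$$\theta_{\rm IT}=\frac m{m-1}\big(\min\psi_1-\min\psi_m\big).$$

(a) If $\theta<\theta_{\rm IT}$, then $\widehat Z$ recovers $Z$. If $\theta>\theta_{\rm IT}$, then every list of $O(n)$ pairs contains $o(n)$ synonym pairs in expectation.

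(b) Let $s,\rho,\theta>0$, and let $q^\circ$ minimize $\psi_1$. With known $W$ and the constants of Theorem 3, Algorithm 1 recovers $Z$ if and only if
$$\theta<\theta_{\rm alg}:=\frac m{m-1}\big(\psi_1(q^\circ)-\psi_m(q^\circ)\big).$$
Moreover, $\theta_{\rm alg}<\theta_{\rm IT}$ if and only if $\lambda_S+\lambda_R>0$.

(c) With similarity labels only, so that $s=\lambda_R=0$ and $\lambda_S=\lambda$,
$$\theta_{\rm IT}=\frac{\Delta(m\lambda)-m\Delta(\lambda)}{m-1},\qquad \Delta(x)=\frac{x-x^{-1}-2\log x}4\,1\{x>1\}.$$

Part (c) shows what joint estimation gains. Take $1/m<\lambda\le1$. If the codes had no synonyms, Theorem 2(c) would give relative error tending to one. With unknown groups of size $m$ and $\theta<\Delta(m\lambda)/(m-1)$, the same number of labels reveals almost every group. The relative error then falls to $1-(1-1/(m\lambda))^2$.

Alternation also helps in polynomial time. Take two group sizes $m_1<m_2$ in positive proportions, a common $s>0$, $\rho>0$ and $\lambda_S+\lambda_R>0$. The accuracy available before any merging is $q^\circ$. On an open interval of $\theta$, the partition $Z_{q^\circ}$ keeps only the larger groups, yet $Z_{q^{\rm alg}}=Z$ (Supplement D). Finding the large groups improves the geometry enough to expose the small ones.

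## 4 Conclusion

In the model studied here, the functional (2) governs both alignment and synonym recovery. It shows which synonyms the data determine, and that geometry and synonymy can become recoverable together at label counts too small to estimate the geometry of synonym-free codes.

The results do not cover indefinite $R_a$, hard-negative sampling, or recovery with no errors. We also do not prove that the interval $(\theta_{\rm alg},\theta_{\rm IT})$ is computationally hard.

## Supplement A. Proof of Theorem 1 and Corollary 1

### A.1 Preliminaries

**Gaussian comparison.** Write $V_i=t_i\mu_C+\sqrt{1-t_i^2}\,d_i$, where $d_i$ is a uniform unit vector orthogonal to $\mu_C$. The independent scalar $t_i$ has density proportional to $e^{\kappa t}(1-t^2)^{(r-3)/2}$. This density is $(r-3)$-strongly log-concave, so $t_i$ is sub-Gaussian about $\sqrt\rho$ with variance parameter $1/(r-3)$.

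Take independent standard Gaussian vectors $g_C,g_i$. Realize $\mu_C$ as the direction of $g_C$, and $d_i$ as the direction of the projection of $g_i$ on $g_C^\perp$. Put $\tilde y_i^S=g_C$ and $\tilde y_i^R=\sqrt\rho\,g_C+\sqrt{1-\rho}\,g_i$. Since $(\sqrt{1-t^2}-\sqrt{1-\rho})^2\le2|t-\sqrt\rho|$,

$$\mathbb E\|y-\tilde y\|_F^2=O(n\sqrt r).\tag{3}$$

Given $Z$, the arrays $y$ and $\tilde y$ are centered and have the same covariance.

**Moments.** If $i,j$ lie in different concepts, then $\mathbb E(x_i^a\cdot x_j^a)^2=\|R_a\|_F^2$ and $\mathbb E(x_i^a\cdot x_j^a)^4=O(r^2)$. Only $O(n)$ pairs share a concept, and $r^2=o(n)$. Hence $\mathbb EN(X)=O(r^{3/2})$. Independence across concepts gives $\mathbb E\|(y^a)^\top y^a/n-I\|_F^2=O(r^2/n)$. Therefore $\pi(\mathcal G)\to1$.

A label with logit $b_a+u$ has a log-likelihood ratio with mean $\sigma'(b_a)u^2/2+O(|u|^3)$ and second moment $O(u^2)$. The moment bounds thus give

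$$\mathbb E\ell_W(X)=\mathcal E_0+o(nr),\qquad \mathbb E\ell_W(X)^2=O(n^2r^2),\tag{4}$$

where

$$\mathcal E_0=\frac12\sum_i\sum_{l\in\mathcal D_i}\|W_l\|_F^2+\frac n4\sum_a\gamma_a\|R_a\|_F^2 .$$

**The linear experiment at $Q$.** Replace the labels by the arrays $\sqrt{\gamma_a}\,x^aQ_a^{1/2}+G^a$, with independent standard Gaussian $G^a$. In this supplement, $\xi_i$ denotes the embeddings of $i$ together with row $i$ of these arrays. Let $\mathcal E(Q)$ be half the expected squared norm of the noiseless part of $\xi$. Expanding the square gives

$$\mathcal E(Q)-\frac n4\sum_a\gamma_a\|Q_a\|_F^2=\mathcal E_0-\frac n4\sum_a\gamma_a\|R_a-Q_a\|_F^2.\tag{5}$$

Suppose $y$ is replaced by $\tilde y$ and $B$ lies within a concept $C$. Then $I_B(Q)$ is the mutual information between $\xi_B$ and the latent vectors. Its second term is the information about $g_C$, and its first is the remaining information given $g_C$.

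### A.2 Interpolation

Fix $X$, a nonzero finite measure $\nu$ on candidates, orthogonal matrices $O_a$ and positive semidefinite $Q_a$. For $t\in[0,1]$, generate labels with intensities $tn_a$, and let $\ell_t^{\rm lab}$ be their log-likelihood ratio. Put

$$Y_t^a=\sqrt{(1-t)\gamma_a}\,x^aQ_a^{1/2}+G^a,\qquad D_t^a(X')=\sqrt{(1-t)\gamma_a}\,x'^aO_aQ_a^{1/2},$$

$$\varphi(t)=\mathbb E\log\int\exp\Big\{\ell_t^{\rm lab}+\sum_a\Big(\operatorname{tr}\big[(Y_t^a)^\top D_t^a\big]-\tfrac12\|D_t^a\|_F^2\Big)\Big\}\,d\nu .$$

The expectation is over the labels and $G$. Let $\langle\cdot\rangle$ average over independent draws $X',X''$ from the normalized integrand, and put $M_a'=(x'^a)^\top x''^a/n$.

**Lemma 1.** For $0<t<1$,

$$\varphi'(t)=\sum_a\frac{n\gamma_a}4\,\mathbb E\Big\langle2\|M_a-O_aQ_a\|_F^2-\|M_a'-O_aQ_aO_a^\top\|_F^2-\|Q_a\|_F^2\Big\rangle+O\Big(\frac nr\big\{N(X)+\mathbb E\langle N(X')\rangle\big\}\Big).$$

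*Proof.* Treat one kind and drop its index. Differentiating the Poisson intensity gives $n_a$ times the expected effect of one more label. For the pair $(i,j)$, put $u=x_i\cdot x_j/r$ and $u'=x_i'\cdot x_j'/r$. Both are bounded. The likelihood ratio of the new label is $1+(\delta-\sigma(b))\chi(u')$, where

$$\chi(u)=\frac{\sigma(b+u)-\sigma(b)}{\sigma'(b)}=u+O(u^2).$$

This ratio is bounded away from $0$ and $\infty$. Also $\mathbb E(\delta-\sigma(b))=\sigma'(b)\chi(u)$ and $\mathbb E(\delta-\sigma(b))^2=\sigma'(b)+O(|u|)$. Taylor's formula and Young's inequality give

$$\mathbb E_\delta\log\big\langle1+(\delta-\sigma(b))\chi(u')\big\rangle=\sigma'(b)\big(u\langle u'\rangle-\tfrac12\langle u'\rangle^2\big)+O\big(|u|^3+\langle|u'|^3\rangle\big).$$

Averaging over pairs and multiplying by $n_a$ gives $\frac{n\gamma}4\mathbb E\langle2\|M\|_F^2-\|M'\|_F^2\rangle$, with the stated error. By Gaussian integration by parts, the linear term contributes

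$$-n\gamma\,\mathbb E\big\langle\operatorname{tr}(M^\top OQ)-\tfrac12\operatorname{tr}(M'OQO^\top)\big\rangle .$$

Add the two contributions and complete the squares. ∎

### A.3 Counting Partitions under a Misspecified Likelihood

All densities in the next lemma are relative to standard Gaussian measure.

**Lemma 2.** Fix $Z$, and let the vectors $\xi_i$ be independent across concepts. For $B$ within a concept, let $L_B>0$ be the density of $\xi_B$. For each set $J$ of at most $\bar m$ features, let $L_J'$ be *any* probability density. For every nonempty deterministic family $\mathcal Z$ of partitions in the support of the prior,

$$\mathbb E\log\sum_{Z'\in\mathcal Z}\pi(Z')\prod_{J\in Z'}L_J'(\xi_J)\le\max_{Z'\in\mathcal Z}\Big\{\sum_{B\in Z\wedge Z'}\mathbb E\log L_B-(n-|Z\wedge Z'|)\log n\Big\}+\sum_B\operatorname{sd}(\log L_B)+O(n).$$

The last sum runs over all nonempty subsets of concepts.

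*Proof.* Let $Z|_J$ be the partition that $Z$ induces on $J$, and let $b(J)$ be its number of blocks. Put

$$w(J)=n^{-b(J)}\frac{L_J'(\xi_J)}{\prod_{B\in Z|_J}L_B(\xi_B)},\qquad \Omega=\sum_Jw(J).$$

The denominator is the true density of $\xi_J$, so $\mathbb Ew(J)=n^{-b(J)}$. At most $(2^{\bar m}n)^b$ sets have $b(J)=b$. Hence $\mathbb E\Omega=O(1)$. For every $Z'$,

$$\prod_{J\in Z'}L_J'=n^{|Z\wedge Z'|}\prod_{B\in Z\wedge Z'}L_B\prod_{J\in Z'}w(J).$$

Every $Z'$ has $K$ blocks, so $\sum_{Z'}\prod_{J\in Z'}w(J)\le\Omega^K/K!$.

The permutations preserving the $\mathcal D_i$ act transitively on the partitions in the support of the prior. The numbers of source patterns and of types are bounded, and $K\ge n/\bar m$. So this group has order $n^ne^{O(n)}$, and a stabilizer has order $K!\,e^{O(n)}$. Thus $\pi(Z')/K!=n^{-n}e^{O(n)}$.

Finally, bound each $\log L_B$ by its mean plus its absolute deviation from the mean, and use $K\,\mathbb E\log\Omega\le K\log\mathbb E\Omega\le O(n)$. ∎

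The bound does not involve the densities $L_J'$. It therefore covers wrong loadings and wrong rotations $O_a$ at no extra cost.

### A.4 Two Bounds on the Marginal Likelihood

Write $F$ for $F_W$ evaluated on the set of all candidates.

**Lemma 3.** $\mathbb EF\ge\mathcal E_0-\Lambda^*-o(nr)$.

*Proof.* Let $(P,Q)$ minimize (2). By symmetry, we may take $P$ to be a function of $Z$, with $Q$ and $|P|$ deterministic. Apply Lemma 1 with $O_a=I$, and with $\nu$ equal to $\pi$ times the true likelihood ratio of the embeddings. Then $\langle\cdot\rangle$ is a posterior. After averaging over $X$ and the embeddings, $(X',X)$ and $(X',X'')$ have the same law. Hence

$$\mathbb EF=\mathbb E\varphi(1)\ge\mathbb E\varphi(0)-\frac n4\sum_a\gamma_a\|Q_a\|_F^2-O(n\sqrt r).$$

In the linear experiment, $\mathbb E\varphi(0)=\mathcal E(Q)-I(X;\xi)$. There are at most $2^nn^{n-|P|}$ partitions with $|P|$ blocks. Subadditivity of entropy and the Gaussian maximum entropy property give

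$$I(X;\xi)\le H(P)+I(X;\xi\mid P)\le n\log2+(n-|P|)\log n+\sum_{B\in P}I_B(Q).$$

Now use (5). ∎

**Lemma 4.** Fix $\varepsilon\ge0$. Let $\mathcal B_\varepsilon$ consist of the $X'\in\mathcal G$ with $\Lambda(Z\wedge Z',Q(X'))\ge\Lambda^*+\varepsilon nr$. Then

$$\sup_{\|W'_l\|\le C_0}F_{W'}(\mathcal B_\varepsilon)\le\mathcal E_0-\Lambda^*-\varepsilon nr+o_{\mathbb P}(nr).$$

*Proof.* Condition on $Z$. With probability tending to one, $X\in\mathcal G$. In that case $\|M_a\|\le2C_0$ for every $X'\in\mathcal G$.

*Discretization.* Take $n^{-2}$-nets, in Frobenius norm, of the operator-norm balls containing $W'$ and $(M_S,M_R)$. By Assumption 1, the logarithm of the number of net points is $O(r\max_lr_l\log n)=o(n/\sqrt r)$. With probability tending to one, rounding $W'$ changes $\ell_{W'}$ by $O(n)$ uniformly.

The map $M\mapsto(M^\top M)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). Also $\Lambda(P,\cdot)$ is $O(n\sqrt r)$-Lipschitz on sets bounded in operator norm. So rounding the overlaps changes $\Lambda$ by less than one.

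Fix a net point, and write its overlap matrices in polar form as $O_aQ_a$. Put

$$\mathcal Z=\{Z':\Lambda(Z\wedge Z',Q)\ge\Lambda^*+\varepsilon nr-1\},$$

$$\mathcal A=\{X'\in\mathcal G:\ Z'\in\mathcal Z,\ \|M_a-O_aQ_a\|_F\le n^{-2}\text{ for both }a\}.$$

These sets cover $\mathcal B_\varepsilon$, so it suffices to bound $F_{W'}(\mathcal A)$ uniformly over the net. Discard sets of prior measure zero. Let $\nu$ be $1_{\mathcal A}\pi$ times the likelihood ratio of the embeddings under $W'$.

*Removing the labels.* Given $X$ and the embeddings, one label changes $F_{W'}(\mathcal A)$ by $O(1)$. Apply the bounded differences inequality given the label counts, and a Poisson tail bound to the counts. This gives

$$F_{W'}(\mathcal A)\le\varphi(1)+nr^{3/4}$$

except with probability $O(e^{-cn/\sqrt r})$, which permits a union bound over the net. In Lemma 1 the first square is at most $n^{-4}$, and the second has a negative sign. Thus, for $X\in\mathcal G$,

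$$\varphi(1)\le\varphi(0)-\frac n4\sum_a\gamma_a\|Q_a\|_F^2+O(nr^{3/4}).$$

*Passing to Gaussian latent vectors.* Drop every constraint in $\mathcal A$ except $Z'\in\mathcal Z$, and integrate out the candidate's vectors. This gives $\varphi(0)\le\mathbb E_G\Phi(\xi)$, where

$$\Phi(\xi)=\log\sum_{Z'\in\mathcal Z}\pi(Z')\prod_{J\in Z'}L_J'(\xi_J).$$

Here $\xi$ is the linear experiment at $Q$ with the true $W$. Each $L_J'$ is a mixture of Gaussian shift likelihood ratios, and so is a probability density.

The total shift has norm $O(\sqrt{nr})$, so $\Phi$ is $O(\sqrt{nr})$-Lipschitz. Let $\tilde\xi$ be obtained by replacing $y$ with $\tilde y$. By (3), $\mathbb E_G\Phi(\xi)-\mathbb E_G\Phi(\tilde\xi)=O_{\mathbb P}(nr^{3/4})$, uniformly over the net.

Next, $\mathbb E_G\Phi(\tilde\xi)$ is an $O(\sqrt{nr})$-Lipschitz function of standard Gaussian variables. It exceeds its mean by $nr^{3/4}$ with probability at most $e^{-cn\sqrt r}$. This again permits a union bound.

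*Counting.* Apply Lemma 2 to $\tilde\xi$. For $B$ within a concept, $\tilde\xi_B\sim N(0,I+\Sigma_B)$, where $\Sigma_B$ has bounded norm and rank $O(r)$. Therefore

$$\mathbb E\log L_B=\tfrac12\operatorname{tr}\Sigma_B-I_B(Q),\qquad \operatorname{Var}(\log L_B)=\tfrac12\operatorname{tr}\Sigma_B^2=O(r).$$

Over any refinement of $Z$, the terms $\frac12\operatorname{tr}\Sigma_B$ sum to $\mathcal E(Q)$. Combining these bounds with (5),

$$F_{W'}(\mathcal A)\le\mathcal E_0-\min_{Z'\in\mathcal Z}\Lambda(Z\wedge Z',Q)+o_{\mathbb P}(nr)$$

uniformly over the net. The definition of $\mathcal Z$ completes the proof. ∎

### A.5 Completion of the Proofs

*Proof of Theorem 1.* The posterior mass of $\mathcal G$ has expectation $\pi(\mathcal G)\to1$, so $F=F_W(\mathcal G)+o_{\mathbb P}(1)$. Put $D=(F-\mathcal E_0+\Lambda^*)/(nr)$. Since $\mathcal B_0=\mathcal G$, Lemma 4 shows that $D_+\to0$ in probability.

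We have $\mathbb Ee^{F-\ell_W(X)}=1$ and $\mathcal E_0,\Lambda^*=O(nr)$. Together with (4), this bounds $D_+$ in $L^2$, so $\mathbb ED_+\to0$. Lemma 3 now gives $\mathbb E|D|\to0$. Hence

$$I(X;Y)=\mathbb E\ell_W(X)-\mathbb EF=\Lambda^*+o(nr).$$

For $\varepsilon>0$, the conditional probability that $\widehat X\in\mathcal B_\varepsilon$ is at most

$$\exp\Big\{\sup_{W'}F_{W'}(\mathcal B_\varepsilon)-F_W(\mathcal G)\Big\}\le\exp\{-\varepsilon nr+o_{\mathbb P}(nr)\}.$$

The same bound holds for a posterior draw, which lies in $\mathcal G$ with probability tending to one. ∎

*Proof of Corollary 1.* In (a), Theorem 1 shows that $\widehat Z$ splits only $o_{\mathbb P}(n)$ concepts. Since $|\mathcal L(\widehat Z)|=|\mathcal L(Z)|$, it recovers $Z$.

In (b), an estimator that recovers $Z$ also recovers a posterior draw $Z'$, because $(Z',Y)$ and $(Z,Y)$ have the same law. Then $Z\wedge Z'$ splits $o_{\mathbb P}(n)$ concepts. For $X,X'\in\mathcal G$, each split changes $\Lambda(\cdot,Q(X'))$ by $O(r)$. Theorem 1 gives $\Lambda(Z)\le\Lambda^*+o(nr)$, a contradiction. ∎

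## Supplement B. Proof of Theorem 2

Put $c_q(B)=\iota_q(B)+\theta(|B|-1)$. The cost of a partition is the sum of $c_q$ over its blocks. Call a set of at least two features *cohesive* if its cost is strictly less than that of each of its partitions into two or more parts.

**Lemma 5.** Within a concept, the core together with singletons has minimum cost, and it refines every other minimizer. A core of size at least two is cohesive, and every cohesive subset lies in the core. Members with equal $s_i$ are both inside or both outside such a core. Cores grow with $q$.

*Proof.* Write $\alpha(B)=\sum_{i\in B}\alpha_i$. Merging disjoint sets $B_1,\dots,B_k$ lowers the cost by

$$\frac12\sum_j\log\big(1+\alpha(B_j)\big)-\frac12\log\Big(1+\sum_j\alpha(B_j)\Big)-(k-1)\theta.\tag{6}$$

This is nondecreasing in each $\alpha(B_j)$. If a cohesive set met several blocks of a minimizer, merging those blocks would therefore strictly lower the cost. So each cohesive set lies in one block.

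For $k=2$, (6) is positive exactly when $u(B_1)u(B_2)>1-e^{-2\theta}$, where $u=\alpha/(1+\alpha)$. Splitting a cohesive set $B$ in two shows that $u(B)^2>1-e^{-2\theta}$. Thus two blocks that each contain a cohesive set can be merged at a strict gain. All cohesive sets therefore lie in a single block of any minimizer.

In a minimizer with the largest number of blocks, every nonsingleton block is cohesive. This minimizer must consist of the union of all cohesive sets, together with singletons, and it refines every other minimizer.

By monotonicity of (6), cohesiveness persists when $q$ increases, or when a member is replaced by one with $\alpha_i$ at least as large. The union is therefore empty or an initial segment that includes ties. This identifies the finest minimizer with the partition in Definition 1. ∎

A *rule* $\mathsf P$ assigns a partition $\mathsf P_\tau$ to each type with $p_\tau>0$, its members being listed by decreasing $s_i$. Put

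$$\psi(\mathsf P,q)=\sum_a\frac{\lambda_a}4(1-q_a)^2+\sum_\tau p_\tau\sum_{B\in\mathsf P_\tau}c_q(B).$$

Lemma 5 gives $\psi(q)=\min_{\mathsf P}\psi(\mathsf P,q)$. Define $T^{\mathsf P}$ as $T$, but with the blocks of $\mathsf P$.

A Gaussian posterior covariance has the form $\Sigma^{1/2}(I+\Sigma^{1/2}H\Sigma^{1/2})^{-1}\Sigma^{1/2}$, where here $H$ is affine and nondecreasing in $q$. Hence $T^{\mathsf P}$ is nondecreasing and concave in $q$, with coordinates in $[0,1)$. It does not decrease when blocks are merged. Differentiating the Gaussian mutual information gives

$$\partial_a\psi(\mathsf P,q)=\tfrac12\lambda_a\big(q_a-T_a^{\mathsf P}(q)\big).\tag{7}$$

Every minimizer in $q$ is thus a fixed point of $T^{\mathsf P}$. This includes boundary minimizers, since $T^{\mathsf P}\ge0$.

The function $\min_q\psi(\mathsf P,q)$ is affine in $\theta$, with slope $\sum_\tau p_\tau(|\tau|-|\mathsf P_\tau|)$. Call $\theta$ *critical* if two optimal rules have different slopes. There are finitely many rules, and so finitely many critical values.

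**Lemma 6.** For noncritical $\theta$, $\psi(\mathsf P,q)$ has a unique minimizer $(\mathsf P^*,q^*)$. The rule $\mathsf P^*$ gives $Z_{q^*}$, and $T(q^*)=q^*$.

*Proof.* If $(\mathsf P,q)$ is optimal, so is the core rule at $q$, which refines $\mathsf P$. Equal slopes force the two rules to coincide. Optimal rules are thus described by their core sizes $(k_\tau)$.

As a function of $((k_\tau),q)$, the objective has nonpositive mixed differences in every pair of variables. For two core sizes the difference is zero. For $k_\tau$ and $q_a$ it follows from (6). For $q_S$ and $q_R$ it follows from concavity of the logarithm.

Such a function on a product of chains is submodular (Topkis, 1978). Its minimizers are therefore closed under coordinatewise minima and maxima. The slope is strictly increasing in each $k_\tau$, so the optimal rule is unique.

If $q$ were not unique, there would be distinct minimizers $q\le q'$. Both are fixed points, so concavity gives $T^{\mathsf P^*}(z)\ge z$ on the segment between them. By (7), the objective is nonincreasing on this segment, and hence constant. But it is analytic and unbounded on the ray from $q$ through $q'$, a contradiction. ∎

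*Proof of Theorem 2.* Let $q_{a,1}\ge\dots\ge q_{a,r}$ be the eigenvalues of $Q_a/\beta_a$, and put $q_j=(q_{S,j},q_{R,j})$. Fiedler's (1971) inequality states that $\det(A+B)\ge\prod_j(a_j+b_j)$ for positive semidefinite matrices with decreasingly ordered eigenvalues $a_j,b_j$.

The matrix $I+\sum_{i\in B}A_i$ is a nondecreasing function of $Q_S$ plus a nondecreasing function of $Q_R$. All other terms of (2) depend only on eigenvalues. Thus

$$\frac{\Lambda(P,Q)}{nr}\ge\frac1r\sum_{j=1}^r\psi_n(P,q_j),\qquad \psi_n(P,q):=\frac{\Lambda\big(P,(\beta_aq_aI)_a\big)}{nr}.\tag{8}$$

Truncating $q_a$ at one cannot increase $\psi_n$. Uniformly in $P\le Z$ and bounded $q$, we have $\psi_n(P,q)=\mathbb E\,\psi(\mathsf P,q)+o(1)$. Here the random rule $\mathsf P$ copies $P$ on one uniformly chosen concept of each type. It follows that $\Lambda^*/(nr)\to\min\psi$.

Now let $\theta$ be noncritical, and let $d(P)$ count the concepts on which $P$ differs from $Z_{q^*}$. By Lemma 6, there is $c>0$ such that

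$$\psi_n(P,q)-\psi(q^*)\ge\max\{c\,d(P)/n,\ \psi(q)-\psi(q^*)\}-o(1).$$

Let $X'$ be either estimator in Theorem 1. When $X,X'\in\mathcal G$, the eigenvalues of $Q_a(X')/\beta_a$ are at most two. Theorem 1 and (8) therefore give

$$d(Z\wedge Z')=o_{\mathbb P}(n),\qquad \frac{\|(y'^a)^\top y^a\|_F^2}{n^2r}\xrightarrow{\ \mathbb P\ }(q_a^*)^2\quad\text{if }\lambda_a>0.\tag{9}$$

(a) By (9), all but $o_{\mathbb P}(n)$ nontrivial cores of $Z$ lie inside blocks of $\widehat Z$. Cohesiveness depends only on the $s_i$, so by Lemma 5 each lies in the core of that block. The core partitions of $Z$ and $\widehat Z$ have the same number of pairs, because their type counts agree. Their pair sets therefore differ by $o_{\mathbb P}(n)$.

(b) Let $p_e$ be the posterior probability that the pair $e$ belongs to $\mathcal L(Z)\setminus\mathcal L(Z_{q^*})$. For a posterior draw $Z'$, (9) gives

$$\mathbb E\sum_ep_e^2\le\mathbb E\big|\mathcal L(Z\wedge Z')\setminus\mathcal L(Z_{q^*})\big|=o(n).$$

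By Cauchy–Schwarz, the expected sum of $p_e$ over any data-dependent list of size $O(n)$ is $o(n)$.

(c) For a posterior draw, $\mathbb E\|\mathbb E[\Gamma\mid Y]\|_F^2=\mathbb E\|(y'^a)^\top y^a\|_F^2$. Also

$$2\|(y'^a)^\top y^a\|_F^2\le\|(y^a)^\top y^a\|_F^2+\|(y'^a)^\top y'^a\|_F^2 .$$

By Section A.1, each term on the right, divided by $n^2r$, tends to one in $L^1$. This gives uniform integrability in (9), and $\mathbb E\|\Gamma\|_F^2\sim n^2r$. The claim follows from orthogonality of conditional expectation. ∎

## Supplement C. Proof of Theorem 3

By Lemma 5, $T$ is nondecreasing. So $q^t$ increases to a limit $q^{\rm alg}$ that lies below every fixed point. Cohesiveness is open and monotone in $q$, so $Z_{q^t}=Z_{q^{\rm alg}}$ for all $t\ge t_0$, for some finite $t_0$. Continuity of each $T^{\mathsf P}$ then shows that $q^{\rm alg}$ is a fixed point. Lemma 6 gives the assertion about $q^*$. The operation count comes from enumerating the sets $J$.

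It remains to determine the output. We first analyze an *oracle run*, which uses the blocks of $Z_{q^t}$ in Step 3.

**The label graph.** Consider the multigraph on concepts whose edges are the labels. The *role* of a feature is the type of its concept together with its position in that concept. Since $r\asymp\log n$, the following hold with probability tending to one.

- For every feature, kind $a$ and role, the number of labels joining that feature to that role is $\gamma_ar^2/\sigma'(b_a)$ times the role's frequency, up to an error of $r^{7/4}$.
- All but $n^{o(1)}$ concepts are *regular*, meaning that their ball of radius $2t_0$ is a tree.

The first statement follows from Poisson tail bounds. The second holds because degrees are $O(r^2)$ and the expected number of cycles of bounded length is $r^{O(1)}$. Condition on $Z$ and on label positions with these properties.

**Lemma 7.** Fix $t\le t_0$ and $\varepsilon>0$. Let $C$ be a concept whose ball of radius $t$ is a tree. In round $t$ of the oracle run, form the Gram matrix of its latent vectors and the retained components of $\xi_C$, divided by $r$. Except with probability $O(e^{-cr})$, this matrix is within $\varepsilon$ of the corresponding covariance in the scalar experiment at $q^t$.

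*Proof.* For the latent vectors and the $\xi_i^0$, the claim follows from the representation in Section A.1 and Gaussian concentration. This covers $t=0$. We continue by induction.

Every term of a field has norm $O(r^{-1/2})$, so deleting one term is negligible. By the tree property, the pairs $(y_j^a,\hat y_{j,e})$ entering $C$ are independent of each other and of the latent vectors and embeddings of $C$. Each pair has a rotation-invariant law, and both of its vectors have norm at most $2\sqrt r$. The induction hypothesis therefore gives

$$\mathbb E\,\hat y_{j,e}(y_j^a)^\top=(v_j+o(1))I,\qquad \mathbb E\,\hat y_{j,e}\hat y_{j,e}^\top=(v_j+o(1))I.$$

Here $v_j=\operatorname{Var}\mathbb E[y_j^a\mid\xi_{B(j)}]$ at $q^{t-1}$. Since $v_j<1$, the projection in Step 3 is inactive with probability tending to one.

Condition on the latent vectors and the $\xi_i^0$ of $C$. The terms $\omega_e\hat y_{j,e}$ are then independent. The logit increment $u=\beta_ay_i^a\cdot y_j^a/r$ satisfies $\mathbb Eu^4=O(r^{-2})$. Rotation invariance gives $\mathbb E(z\cdot\hat y_{j,e})^4=O(1)$ for unit $z$. The label moments in Lemma 1 and Cauchy–Schwarz yield

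$$\mathbb E\,\omega_e\hat y_{j,e}=\frac{\beta_a^2\sigma'(b_a)}{r^2}(v_j+o(1))\,y_i^a+O(r^{-2}),$$

$$\operatorname{Cov}(\omega_e\hat y_{j,e})=\frac{\beta_a^2\sigma'(b_a)}{r^2}\,v_jI+o(r^{-2}).$$

The errors are in Euclidean and operator norm, respectively. Summing over labels, $\xi_i^a$ has mean $\lambda_aq_a^ty_i^a+o(\sqrt r)$ and covariance $\lambda_aq_a^tI+o(1)$. Distinct fields in $C$ are conditionally independent.

We use Talagrand's inequality in the following form (Klein and Rio, 2005). If $S$ is a sum of independent centered vectors, each of norm at most $b$, then

$$\mathbb P\big(\big|\,\|S\|-\mathbb E\|S\|\,\big|>z\big)\le2\exp\Big(-\frac{cz^2}{\|\operatorname{Cov}S\|+b\,\mathbb E\|S\|+bz}\Big).$$

Apply this to the centered fields and their pairwise sums, with $b=O(r^{-1/2})$. Each $\|S\|^2/r$ is within any fixed distance of its mean, except with probability $O(e^{-cr})$. Polarization controls the inner products between fields. Bernstein's inequality controls their inner products with the conditioned vectors, whose norms are $O(\sqrt r)$ outside an event of probability $O(e^{-cr})$. ∎

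Call a regular concept *typical* if the conclusion of Lemma 7 holds in every round. With probability tending to one, at most $n^{1-c}$ concepts are not typical.

**Sets within a concept.** The left side of (1), divided by $r$, is an affine function of the normalized Gram matrix. At the scalar covariance it equals $\sum_{B\in P}\iota_{q^t}(B)-\iota_{q^t}(J)$. Choose $\eta>0$ smaller than half of every positive value of (6) that occurs in the finitely many types and rounds. Then choose $\varepsilon$ small relative to $\eta$. A subset of a typical concept is accepted if and only if it is cohesive.

**Sets meeting several concepts.** Let $J$ meet $b\ge2$ concepts, all regular, and put $P=Z|_J$. Any two of these concepts are joined by at most one path of length at most $2t$. At both ends of each such path, delete the term of the end label from the fields. This changes the fields by $O(r^{-1/2})$.

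The remaining computation trees are disjoint. Indeed, a common vertex would give a second path between two roots inside a ball that is a tree. The trimmed arrays $\bar\xi_B$, $B\in P$, are therefore independent. Each has $r$ rows and a rotation-invariant law.

We may thus write $\bar\xi_B=\Theta_B(\bar\xi_B^\top\bar\xi_B)^{1/2}$, where $\Theta_B$ is a uniform orthonormal frame independent of the Gram matrix. Replace each Gram matrix by an independent Wishart matrix with $r$ degrees of freedom and the scalar experiment's covariance. The resulting arrays have joint density $\prod_{B\in P}f_B^t$.

Independently of the original arrays, all these Wishart matrices are within $\varepsilon r$ of their means with probability at least $1/2$. If this happens and all $b$ concepts are typical, the left side of (1) changes by $O(\varepsilon r)$. We take $\varepsilon$ small enough that this is at most $\eta r/2$.

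Under $\prod_Bf_B^t$, the likelihood ratio in (1) has mean one. Markov's inequality gives

$$\mathbb P(J\text{ is accepted and all its concepts are typical})\le2n^{-(b-1)}e^{-\eta r/2}.$$

There are $O(n^b)$ such sets. Hence, with probability tending to one, at most $n^{1-c}$ of them are accepted.

**The actual run.** We show by induction that, in each round, the incoming messages agree with the oracle's outside $n^{1-c}$ concepts, with $c>0$ allowed to decrease. This is true in round zero. Call a concept *spoiled* if it is not typical or one of its incoming messages differs.

The selected sets are disjoint, so $O(n^{1-c})$ of them meet a spoiled concept. At most $n^{1-c}$ others meet several concepts. Every remaining selected set is a cohesive subset of one concept.

Consider an unspoiled concept that is untouched by selected sets of the first two kinds. By Lemma 5 and the largest-first order, it is divided exactly into its core and singletons. It then sends the oracle's messages. The exceptional concepts have $O(r^2n^{1-c})$ neighbors, which closes the induction. In round $t_0$ this proves the theorem. ∎

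## Supplement D. Equal and Unequal Group Sizes

*Proof of Corollary 2.* By Lemma 5, a core is either trivial or the whole concept. Thus

$$\min\psi=\min\Big\{\min\psi_1,\ \min\psi_m+\frac{m-1}m\,\theta\Big\}.$$

(a) If $\theta<\theta_{\rm IT}$, the core at every optimal $q$ is the whole concept, so the optimal rule is unique. If $\theta>\theta_{\rm IT}$, the minimum is locally constant in $\theta$, so every optimal rule has slope zero. In both cases $\theta$ is noncritical, and Theorem 2 applies.

(b) Let $T^{(k)}$ be the map for blocks of size $k$. Since $s,\rho>0$, all coordinates of $T^{(1)}(0)$ are positive. Let $q,q'$ be fixed points of $T^{(1)}$, and let $z$ be the largest number with $zq'\le q$. If $z<1$, concavity gives $q\ge zq'+(1-z)T^{(1)}(0)$, contradicting maximality. By symmetry $q=q'$, so $q^\circ$ is the only fixed point.

The cores at $q^\circ$ are whole concepts exactly when $\theta<\theta_{\rm alg}$. If they are trivial, then $q^\circ$ is a fixed point of $T$. Hence $q^{\rm alg}\le q^\circ$, and the cores at $q^{\rm alg}$ are trivial. Conversely, trivial cores at $q^{\rm alg}$ force $q^{\rm alg}=q^\circ$. Theorem 3 now gives the threshold.

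Finally, $\theta_{\rm IT}-\theta_{\rm alg}=\frac m{m-1}(\psi_m(q^\circ)-\min\psi_m)$. This vanishes if $\lambda_S=\lambda_R=0$. Otherwise $T^{(m)}(q^\circ)>T^{(1)}(q^\circ)=q^\circ$, so by (7), $q^\circ$ does not minimize $\psi_m$.

(c) Here $\psi_k(q)=\lambda(1-q)^2/4+\log(1+k\lambda q)/(2k)$. Its minimizer is $(1-1/(k\lambda))_+$, and its minimum is $\lambda/4-\Delta(k\lambda)/k$. ∎

*The example with two group sizes.* A group of size $m$ with common $\alpha>0$ is cohesive exactly when

$$\theta<\theta_m(\alpha):=\frac1{2(m-1)}\sum_{k=1}^{m-1}\log\frac{(1+k\alpha)(1+\alpha)}{1+(k+1)\alpha}.$$

The summands increase strictly in $k$ and in $\alpha$, so $\theta_m(\alpha)$ increases strictly in both arguments. Let $\alpha^\circ$ be the value of $\alpha$ at $q^\circ$. For $\theta_{m_1}(\alpha^\circ)<\theta<\theta_{m_2}(\alpha^\circ)$, only the larger groups are cohesive at $q^\circ$.

Since $T\ge T^{(1)}$, we have $q^{\rm alg}\ge q^\circ$, and therefore $q^{\rm alg}\ge T(q^\circ)>q^\circ$. The point $T(q^\circ)$ is the same throughout this interval of $\theta$, and its value of $\alpha$ is some $\alpha'>\alpha^\circ$. Hence $Z_{q^{\rm alg}}=Z$ whenever

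$$\theta_{m_1}(\alpha^\circ)<\theta<\min\{\theta_{m_2}(\alpha^\circ),\ \theta_{m_1}(\alpha')\}.$$
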